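\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Op}{O_{\mathrm{p}}}
\newcommand{\op}{o_{\mathrm{p}}}
\newcommand{\Tp}{\Theta_{\mathrm{p}}}

\title{One step of FastICA in high dimensions:\\ a short proof of the sample complexity threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent FastICA is the standard algorithm for extracting a non-Gaussian direction from data, but it needs many samples when the dimension $d$ is large. A theorem of Ricci, Bardone and Goldt places the threshold for recovery in one step at $n\asymp d^{k^*}$ samples, where $k^*$ is the information exponent of the loss. Here, we prove this threshold in about a page. One integration by parts and one conditioning express the overlap with the hidden direction through three scalar averages and a chi-squared variable. All regimes then follow from a single formula. The formula also shows that the original statement needs a correction at its endpoint: for $n=\Theta(d^{k^*})$ the squared overlap is of order one, but it tends to one if and only if $n/d^{k^*}\to\infty$. At $n=\Theta(d^{k^*})$, we show that a second step on the same data completes the recovery.
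\end{abstract}

\section{Introduction}

Independent component analysis (ICA) looks for the projections of whitened data that differ most from a Gaussian. In practice, they are usually computed with the FastICA iteration of Hyv\"arinen and Oja~\cite{HO}. In high dimensions, the hard part is getting started, since a random unit vector has overlap of order $d^{-1/2}$ with the direction to be found. Auddy and Yuan~\cite{AY} established the statistical and computational limits of ICA in this regime, and attained the latter by supplying FastICA with a warm start.

Ricci, Bardone and Goldt~\cite{RBG} asked what FastICA achieves without such help, on inputs that are Gaussian except along one direction $v$. Let $\alpha_1$ be the overlap with $v$ after one step on $n=\Theta(d^{k^*-\delta})$ samples, where $k^*$ is the information exponent~\cite{BGJ} of the loss. Their main theorem on FastICA asserts that\footnote{This is Theorem~2 in the arXiv version of~\cite{RBG}, to which all our references point. Their separate result on smoothed SGD is not treated here.}
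\begin{equation}\label{eq:original}
\alpha_1^2=O(d^{-1})\ \text{ if }\delta\in(1,2],\qquad
\alpha_1^2=O(d^{-\delta})\ \text{ if }\delta\in(0,1],\qquad
\alpha_1^2\ge 1-o(1)\ \text{ if }\delta=0 .
\end{equation}
Their argument expands the two terms of the update separately, using formulas for multiple products of Hermite polynomials. It then computes the expected squared norm of the update, and obtains concentration of this quadratic statistic by analogy with the analysis of Dandi et al.~\cite{Dandi}. We know of no later simplification.

In this paper, we replace these steps with two older ideas. The first is due to Blanchard et al.~\cite{Blanchard}, who observed that for whitened data and smooth $f$, the vector $\E[xf(x)-\nabla f(x)]$ lies in the non-Gaussian subspace, and who related this to FastICA. The second is that a weighted sum of inputs is exactly Gaussian in those Gaussian directions on which the weights do not depend. This splitting is standard for linear estimators in single-index models, see Plan, Vershynin and Yudovina~\cite{PVY}. Related conditioning arguments underlie the analysis of tensor power iteration~\cite{Huang,WZ}. Combining the two ideas gives the following results.
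\begin{itemize}
\item We derive an asymptotic formula for $\alpha_1$ that holds for all $n\ge d$. It contains both upper bounds in~\eqref{eq:original}, with matching lower bounds for $\delta<1$ (Theorem~\ref{thm:main}).
\item We show that $\alpha_1^2\to1$ if and only if $n/d^{k^*}\to\infty$. In particular, the last claim of~\eqref{eq:original} is false as printed, and Section~\ref{sec:discussion} gives an explicit counterexample. We prove its conclusion under this necessary and sufficient condition instead.
\item We show that $n=\Theta(d^{k^*})$ does give full recovery after two steps, and that the one-step formula extends to heavier-tailed data (Section~\ref{sec:extensions}).
\end{itemize}
The simplification comes from never having to prove concentration for a high-dimensional statistic. All but two coordinates of the update are absorbed in one chi-squared variable, and what remains are averages of i.i.d.\ real numbers. The complete proof of the theorem is Appendix~\ref{app:proof}, and it uses no result from~\cite{RBG} or~\cite{Dandi}.

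\section{Setup}

We recall the algorithm and the data model of~\cite{RBG}. Asymptotic notation is collected in Appendix~\ref{app:facts}. The letter $Z$ always denotes a standard normal variable.

\subsection{FastICA and contrast functions}

Fix a contrast function $G:\R\to\R$, such as $-e^{-s^2/2}$ or $\log\cosh s$. Given i.i.d.\ inputs $x^1,\dots,x^n\in\R^d$ with law $\P$ and a unit vector $w_0$, FastICA iterates
\begin{equation}\label{eq:fastica}
w_{t}=\frac{F_n(w_{t-1})}{\|F_n(w_{t-1})\|},\qquad
F_n(w):=\frac1n\sum_{\mu=1}^n\Bigl[x^\mu G'(w\cdot x^\mu)-G''(w\cdot x^\mu)\,w\Bigr].
\end{equation}
We write $F(w):=\E F_n(w)$ for the population update.

\subsection{The ICA data model}

The inputs have a single non-Gaussian direction, the spike $v\in\mathbb S^{d-1}$. The projection $y=v\cdot x$ has a law that does not depend on $d$. The projection of $x$ on $v^\perp$ is a standard Gaussian vector independent of $y$. Inputs are centred and whitened, so $\E y=0$ and $\E y^2=1$. The main example in~\cite{RBG} is the noisy ICA model, in which
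\begin{equation}\label{eq:model}
y=\frac{\sqrt\beta\,\nu+Z}{\sqrt{1+\beta}}
\end{equation}
for a signal-to-noise ratio $\beta>0$ and a Rademacher variable $\nu$ independent of $Z$. Recovery is measured by the overlap $\alpha_t:=w_t\cdot v$.

\section{Theoretical results}

\subsection{The likelihood ratio and the information exponent}

Let $\ell(v\cdot x)$ be the density of $\P$ with respect to $\cN(0,I_d)$. The population loss $\E\, G(w\cdot x)$ depends on the unit vector $w$ only through $\alpha=w\cdot v$, and we denote it by $L(\alpha)$. Write $c_j^f:=\E[f(Z)h_j(Z)]$, where $h_j$ is the $j$th probabilists' Hermite polynomial. For square-integrable $G$ and $\ell$, Hermite orthogonality gives
\[
L(\alpha)=\sum_{j\ge0}\frac{c_j^Gc_j^\ell}{j!}\,\alpha^j ,
\]
with absolutely summable coefficients (fact (F4) in Appendix~\ref{app:facts}). The \emph{information exponent} $k^*$ is the least $j\ge1$ with $c_j^Gc_j^\ell\ne0$, and we assume that it exists. The only consequence of this expansion needed for our theorem is
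\begin{equation}\label{eq:taylor}
L'(\alpha)=\kappa\,\alpha^{k^*-1}\bigl(1+O(|\alpha|)\bigr)\quad\text{for }|\alpha|\le\tfrac12,
\qquad \kappa:=\frac{c^G_{k^*}c^\ell_{k^*}}{(k^*-1)!}\neq0 .
\end{equation}
The size of the noise is set by $\sigma^2:=\E\, G'(Z)^2$, which is positive because $G$ is not constant.

\subsection{Main assumptions}

Our hypotheses are those that~\cite{RBG} makes for FastICA.

\begin{assumption}\label{ass:data}
The likelihood ratio is square integrable: $\|\ell\|^2:=\E\,\ell(Z)^2<\infty$.
\end{assumption}

\begin{assumption}[Contrast function]\label{ass:G}
The function $G\in C^3(\R)$ is even, and $|G'|,|G''|,|G'''|\le K$ for some constant $K$.
\end{assumption}

\noindent Evenness gives $c_1^G=c_3^G=0$ and whitening gives $c_2^\ell=0$, so $k^*\ge4$. All sample sizes in~\eqref{eq:original} therefore satisfy $n\ge d$ for large $d$.

\subsection{Sample complexity of FastICA}

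\subsubsection{Population update: exact alignment with the spike}

With unlimited data, the second term in~\eqref{eq:fastica} cancels everything that is orthogonal to the spike. This is the identity of~\cite{Blanchard} for $f(x)=G'(w\cdot x)$, with the multiple of $v$ made explicit.

\begin{proposition}[Infinite batch size]\label{prop:population}
For every unit vector $w$ with $\alpha=w\cdot v\in(-1,1)$,
\[
F(w)=L'(\alpha)\,v .
\]
\end{proposition}

\noindent One population step thus returns exactly $\pm v$ whenever $L'(\alpha_0)\neq0$.

\subsubsection{Finite samples: one formula for all regimes}

We rescale the sample size and the initial overlap as
\[
r:=n/d^{k^*},\qquad \zeta:=\sqrt d\,\alpha_0 .
\]
A uniform $w_0$ is a standard Gaussian vector divided by its norm. In that case $\zeta$ converges in law to $Z$, and so $\zeta=\Tp(1)$.

\begin{theorem}[Finite batch size]\label{thm:main}
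Let Assumptions~\ref{ass:data} and~\ref{ass:G} hold and let $n\ge d$. Let $w_0$ be independent of the data with $\zeta=\Tp(1)$, for instance uniform on the sphere. Then, as $d\to\infty$,
\begin{equation}\label{eq:main}
\frac{\alpha_1^2}{1-\alpha_1^2}=\frac{1+\op(1)}{\sigma^2}\Bigl(\kappa\sqrt r\,\zeta^{k^*-1}+\Op(d^{-1/2})\Bigr)^2 .
\end{equation}
In particular,
\begin{align*}
\text{\rm(a)}\quad& n=\Theta(d^{k^*-\delta}),\ \delta\in(1,2] &&\Longrightarrow\quad \alpha_1^2=\Op(d^{-1}),\\
\text{\rm(b)}\quad& n=\Theta(d^{k^*-\delta}),\ \delta\in(0,1] &&\Longrightarrow\quad \alpha_1^2=\Op(d^{-\delta}),\ \text{ and }\ \alpha_1^2=\Tp(d^{-\delta})\text{ if }\delta<1,\\
\text{\rm(c)}\quad& n=\Omega(d^{k^*}) &&\Longrightarrow\quad \alpha_1^2=\Tp(1)\ \text{ and }\ 1-\alpha_1^2=\Tp(d^{k^*}/n),
\end{align*}
and $\alpha_1^2\to1$ in probability if and only if $n/d^{k^*}\to\infty$.

If $w_0$ is deterministic with $|\zeta|=\Theta(1)$, then~\eqref{eq:main} holds with high probability with the error terms $o(1)$ and $O(d^{-1/2}\log d)$. In this case {\rm(c)}, and {\rm(b)} for $\delta<1$, hold with high probability with deterministic constants. For $\delta\in[1,2]$, we have $\alpha_1^2=O(d^{-1}\log^2d)$ with high probability.
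\end{theorem}

\noindent The last paragraph matches the form used in Appendix~D of~\cite{RBG}, which takes $\alpha_0=\Theta(d^{-1/2})$ and allows a polylogarithmic factor for $\delta\in[1,2]$. Some diverging factor is unavoidable there, see Appendix~\ref{app:log}.

\paragraph{Key elements of the proof.}
We split $\sqrt n\,F_n(w_0)$ into its parts inside and outside the plane spanned by $v$ and $w_0$. Inside the plane, it has mean $\sqrt n\,L'(\alpha_0)v$ by Proposition~\ref{prop:population}, and fluctuations of order one. Outside the plane, the inputs are Gaussian and independent of the weights $G'(w_0\cdot x^\mu)$. This part is therefore a scalar multiple of a standard Gaussian vector, with squared length close to $\sigma^2d$. Comparing the two lengths gives~\eqref{eq:main}. The details are in Appendix~\ref{app:proof}.

\subsubsection{Discussion}\label{sec:discussion}

Suppose that $n/d^{k^*}\to\gamma\in(0,\infty)$ and that $w_0$ is uniform. Then~\eqref{eq:main} gives
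\begin{equation}\label{eq:critical}
\alpha_1^2\ \longrightarrow\ \frac{\gamma\kappa^2Z^{2k^*-2}}{\sigma^2+\gamma\kappa^2Z^{2k^*-2}}\qquad\text{in law},
\end{equation}
and the limit lies strictly between $0$ and $1$ almost surely. If $\alpha_0=d^{-1/2}$, the same holds with $1$ in place of $Z$. Either way, the case $\delta=0$ of~\eqref{eq:original} fails. The discrepancy comes from the evaluation of $\E\|F_n(w_0)\|^2$ in Appendix~D of~\cite{RBG}. At $\delta=0$, a term of order $d/n$ is neglected against $\kappa^2\alpha_0^{2k^*-2}$, although both are of order $d^{1-k^*}$. The threshold exponent $k^*$ found there is unaffected.

For a concrete instance, take the model~\eqref{eq:model} with $G(s)=-e^{-s^2/2}$, and set $q=\beta/(1+\beta)$. Gaussian integrals give $c_4^G=-3/(4\sqrt2)$ and $\sigma^2=3^{-3/2}$, while $c_4^\ell=\E y^4-3=-2q^2$. Hence $k^*=4$ and $\kappa^2/\sigma^2=3\sqrt3\,q^4/32$. With $n=d^4$, $\alpha_0=d^{-1/2}$ and $\beta=15$, the parameters of Figure~2 in~\cite{RBG}, the limit of $\alpha_1^2$ is approximately $0.11$.

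\subsection{Beyond one step and light tails}\label{sec:extensions}

We add two extensions, which are proved in Appendix~\ref{app:extensions} and are not used in the proof of Theorem~\ref{thm:main}. The first restores full recovery at exactly the sample size claimed in~\eqref{eq:original}, at the price of one more iteration.

\begin{proposition}[Second step]\label{prop:second}
Let Assumptions~\ref{ass:data} and~\ref{ass:G} hold, let $w_0$ be uniform and independent of the data, and let $n=\Theta(d^{k^*-\delta})$ with $0\le\delta<1-1/k^*$. Then $\alpha_2^2\to1$ in probability, whether the second step reuses the data or draws $n$ fresh samples.
\end{proposition}

\noindent For $k^*=4$, two steps therefore succeed with $n=d^\theta$ for any $\theta\in(13/4,4]$. The second extension concerns the simulations of~\cite{RBG} with a Laplace latent variable $\nu$, which led its authors to expect that Assumption~\ref{ass:data} can be weakened.

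\begin{proposition}[Heavier tails]\label{prop:tails}
Replace Assumption~\ref{ass:data} by the condition that $y$ has finite moments of all orders, and set $c_j^\ell:=\E\,h_j(y)$. Then all statements of Theorem~\ref{thm:main} that are made in probability remain true. If $y$ is sub-Gaussian, so do those made with high probability.
\end{proposition}

\section{Concluding perspectives}

One step of FastICA returns a signal of length about $|\kappa||\alpha_0|^{k^*-1}$ along the spike, plus an essentially Gaussian vector of length about $\sigma\sqrt{d/n}$. The threshold $n\asymp d^{k^*}$ is the point where these lengths meet. Proposition~\ref{prop:second} shows that this threshold belongs to the first step only. It would be interesting to find the threshold for many steps on a single data set. There the iterates depend on the inputs, and a repeated conditioning in the spirit of~\cite{WZ} may be needed.

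\begin{thebibliography}{99}
\bibitem{HO} A.~Hyv\"arinen and E.~Oja. Independent component analysis: algorithms and applications. \emph{Neural Networks} \textbf{13}, 411--430 (2000).
\bibitem{AY} A.~Auddy and M.~Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156 (2023).
\bibitem{RBG} F.~Ricci, L.~Bardone and S.~Goldt. Feature learning from non-Gaussian inputs: the case of Independent Component Analysis in high dimensions. \emph{ICML}, PMLR \textbf{267}, 51614--51639 (2025). arXiv:2503.23896.
\bibitem{BGJ} G.~Ben Arous, R.~Gheissari and A.~Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. \emph{J.\ Mach.\ Learn.\ Res.} \textbf{22}(106), 1--51 (2021).
\bibitem{Dandi} Y.~Dandi, F.~Krzakala, B.~Loureiro, L.~Pesce and L.~Stephan. How two-layer neural networks learn, one (giant) step at a time. \emph{J.\ Mach.\ Learn.\ Res.} \textbf{25}(349), 1--65 (2024).
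\bibitem{Blanchard} G.~Blanchard, M.~Kawanabe, M.~Sugiyama, V.~Spokoiny and K.-R.~M\"uller. In search of non-Gaussian components of a high-dimensional distribution. \emph{J.\ Mach.\ Learn.\ Res.} \textbf{7}, 247--282 (2006).
\bibitem{PVY} Y.~Plan, R.~Vershynin and E.~Yudovina. High-dimensional estimation with geometric constraints. arXiv:1404.3749 (2014).
\bibitem{Huang} J.~Huang, D.~Z.~Huang, Q.~Yang and G.~Cheng. Power iteration for tensor PCA. arXiv:2012.13669 (2020).
\bibitem{WZ} Y.~Wu and K.~Zhou. Sharp analysis of power iteration for tensor PCA. arXiv:2401.01047 (2024).
\bibitem{V} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press (2018).
\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press (2014).
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Properties and definitions}\label{app:facts}

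\subsection{Notation}

We write $X_d=\Op(a_d)$ if $\limsup_d\Pr(|X_d|>Ma_d)\to0$ as $M\to\infty$. We write $X_d=\Tp(a_d)$ if in addition $1/X_d=\Op(1/a_d)$, and $X_d=\op(1)$ if $X_d\to0$ in probability. As in~\cite{RBG}, an event holds \emph{with high probability} if its complement has probability $O(d^{-m})$ for every $m$. The constants $c,C>0$ depend only on $G$ and the law of $y$. If $F_n(w_{t-1})=0$, the vector $w_t$ may be defined arbitrarily, since our estimates exclude this event.

\subsection{Probability notions}

The proof of Theorem~\ref{thm:main} uses four textbook facts.
\begin{enumerate}
\item[(F1)] \emph{Gaussian integration by parts (Stein's lemma).} If $f\in C^1(\R)$ has bounded derivative, then $\E[Zf(Z)]=\E f'(Z)$.
\item[(F2)] \emph{Hoeffding's inequality}~\cite[Sections 2.5--2.6]{V}. If $X_1,\dots,X_n$ are i.i.d.\ with $\E\, e^{X_1^2/M}\le M$, then $|n^{-1/2}\sum_\mu(X_\mu-\E X_\mu)|\le t$ with probability at least $1-2e^{-c_Mt^2}$. Here $c_M>0$ depends only on $M$.
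\item[(F3)] \emph{Chi-squared tails}~\cite[Section 2.8]{V}. If $Q\sim\chi^2_m$ with $m\le d$, and $0\le t\le\sqrt d$, then $|Q-m|\le t\sqrt d$ with probability at least $1-2e^{-ct^2}$.
\item[(F4)] \emph{Hermite orthogonality}~\cite[Section 11.2]{OD}. If $Z,Z'$ are jointly Gaussian and standard with correlation $\alpha$, and $f(Z)$, $g(Z)$ are square integrable, then $\E[f(Z)g(Z')]=\sum_j c_j^fc_j^g\alpha^j/j!$ and $\sum_j|c_j^fc_j^g|/j!<\infty$.
\end{enumerate}

\section{FastICA}\label{app:proof}

Both proofs use the same coordinates. Fix a unit vector $w$ with $\alpha=w\cdot v\in(-1,1)$, and write
\[
w=\alpha v+bu,\qquad x=yv+Zu+\xi ,
\]
where $b=\sqrt{1-\alpha^2}$, $u\perp v$ is a unit vector, and $\xi\perp u,v$. Then $y$, $Z$ and $\xi$ are independent, and $\xi$ is a standard Gaussian vector in dimension $d-2$. The projection $s:=w\cdot x=\alpha y+bZ$ does not involve $\xi$. One summand of~\eqref{eq:fastica} reads
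\begin{equation}\label{eq:summand}
xG'(s)-G''(s)w=Av+Bu+G'(s)\,\xi,\qquad
\begin{cases}
A:=yG'(s)-\alpha G''(s),\\
B:=ZG'(s)-bG''(s).
\end{cases}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:population} (Infinite batch size)]
Applying (F1) for fixed $y$ gives $\E[ZG'(s)]=b\,\E\, G''(s)$, that is, $\E B=0$. Since $G'$ is bounded, we may differentiate $L(\alpha)=\E\, G(\alpha y+bZ)$ under the expectation. The same identity then gives
\[
L'(\alpha)=\E\Bigl[\Bigl(y-\frac\alpha bZ\Bigr)G'(s)\Bigr]=\E[yG'(s)]-\alpha\,\E\, G''(s)=\E A .
\]
Finally, $\E[G'(s)\xi]=0$ by independence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (Finite batch size)]
Condition on $w_0$ and take $w=w_0$, $\alpha=\alpha_0$. Since $\alpha_0=\op(1)$, we may assume that $|\alpha|\le1/2$.

\medskip\noindent\textbf{An exact identity.} Define
\[
S:=\frac1{\sqrt n}\sum_\mu A^\mu,\qquad U:=\frac1{\sqrt n}\sum_\mu B^\mu,\qquad V:=\frac1n\sum_\mu G'(s^\mu)^2 .
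\]
By~\eqref{eq:summand}, we have the orthogonal decomposition
\[
\sqrt n\,F_n(w)=Sv+Uu+\frac1{\sqrt n}\sum_\mu G'(s^\mu)\,\xi^\mu .
\]
Given all the pairs $(y^\mu,Z^\mu)$, the last term has law $\cN(0,VI_{d-2})$. Its squared norm can thus be written as $VQ$ with $Q\sim\chi^2_{d-2}$. Whenever the denominator is non-zero, we obtain
\begin{equation}\label{eq:exact}
R:=\frac{\alpha_1^2}{1-\alpha_1^2}=\frac{S^2}{U^2+VQ}.
\end{equation}

\medskip\noindent\textbf{Four scalar estimates.} The variable $y$ is sub-Gaussian, because Cauchy--Schwarz gives
\[
\E\, e^{y^2/8}=\E\bigl[\ell(Z)e^{Z^2/8}\bigr]\le2^{1/4}\|\ell\| .
\]
Moreover $|A|\le K(1+|y|)$, $|B|\le K(1+|Z|)$ and $G'(s)^2\le K^2$. So (F2) applies to $S$, $U$ and $V$, uniformly in $\alpha$ and $d$, and (F3) applies to $Q$. Recall that $\E A=L'(\alpha)$ and $\E B=0$. For $1\le t\le\sqrt d$, with probability at least $1-8e^{-ct^2}$,
\begin{equation}\label{eq:four}
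|S-\sqrt n\,L'(\alpha)|\le t,\qquad |U|\le t,\qquad |V-\E\, G'(s)^2|\le\frac t{\sqrt n},\qquad |Q-(d-2)|\le t\sqrt d .
\end{equation}
The function $(G')^2$ is $2K^2$-Lipschitz, so $|\E\, G'(s)^2-\sigma^2|\le2K^2\,\E|s-Z|\le C|\alpha|$. We combine this with $n\ge d$, with~\eqref{eq:taylor}, and with $\sqrt{n/d}\,\alpha^{k^*-1}=\sqrt r\,\zeta^{k^*-1}$. On the event~\eqref{eq:four}, we find
\begin{equation}\label{eq:two}
\frac S{\sqrt d}=\kappa\sqrt r\,\zeta^{k^*-1}\bigl(1+O(|\alpha|)\bigr)+O\Bigl(\frac t{\sqrt d}\Bigr),\qquad
\frac{U^2+VQ}{d}=\sigma^2+O\Bigl(|\alpha|+\frac t{\sqrt d}\Bigr).
\end{equation}
Insert~\eqref{eq:two} into~\eqref{eq:exact}. Taking $t$ to be an arbitrarily large constant proves~\eqref{eq:main}. For deterministic $w_0$, taking $t=\log d$ proves its high-probability version.

\medskip\noindent\textbf{Negative results.} By~\eqref{eq:main}, $\alpha_1^2\le R=\Op(r+d^{-1})$. For $r=\Theta(d^{-\delta})$, this gives (a) and the upper bound in (b). It also shows that $\alpha_1^2=R/(1+R)$ cannot tend to one if $r$ is bounded along a subsequence.

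\medskip\noindent\textbf{Positive results.} If $r=\Omega(d^{-\delta})$ for some $\delta<1$, the first term in the bracket of~\eqref{eq:main} dominates, and $R=\Tp(r)$. Since $\alpha_1^2=R/(1+R)$ and $1-\alpha_1^2=1/(1+R)$, this gives the rest of (b), as well as (c). In particular, $\alpha_1^2\to1$ if $r\to\infty$.

\medskip\noindent In the high-probability version, the same two bounds read $R=O(r+d^{-1}\log^2d)$ and $R=\Theta(r)$. They give the remaining claims in the same way.
\end{proof}

\section{Additional results}\label{app:extensions}

\subsection{The second step}

\begin{proof}[Proof of Proposition~\ref{prop:second}]
Let $F_n$ be the map used in the second step. We first show, by a standard net argument, that
\begin{equation}\label{eq:uniform}
\Delta:=\sup_{\|w\|=1}\|F_n(w)-F(w)\|=\Op\bigl(\sqrt{d\log n/n}\bigr).
\end{equation}
For unit vectors $e$ and $w$, the number $e\cdot F_n(w)$ is the sample mean of
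\[
f_{e,w}(x):=(e\cdot x)\,G'(w\cdot x)-(e\cdot w)\,G''(w\cdot x).
\]
We have $|f_{e,w}(x)|\le K(1+|e\cdot x|)$, and $e\cdot x$ is the sum of $(e\cdot v)y$ and a centred Gaussian of variance at most one. Hence (F2) applies uniformly in $e$ and $w$. Take a $1/n$-net of the sphere with at most $(3n)^d$ points~\cite[Section 4.2]{V}. A union bound with $t^2=Cd\log n$ gives the bound in~\eqref{eq:uniform} for $e\cdot(F_n(w)-F(w))$, simultaneously for all $e,w$ in the net. By Assumption~\ref{ass:G}, $f_{e,w}(x)$ is $C(1+\|x\|^2)$-Lipschitz in $(e,w)$. Since $\E\|x\|^2=d$, passing from the net to the sphere costs $\Op(d/n)$. This proves~\eqref{eq:uniform}.

By Proposition~\ref{prop:population}, $\|F_n(w_1)-L'(\alpha_1)v\|\le\Delta$, however $w_1$ depends on the data. It therefore suffices to show that $\Delta/|L'(\alpha_1)|\to0$ in probability.

If $\delta>0$, Theorem~\ref{thm:main}(b) and~\eqref{eq:taylor} give $L'(\alpha_1)=\Tp(d^{-\delta(k^*-1)/2})$, whereas $\Delta=\Op(d^{-(k^*-1-\delta)/2}\sqrt{\log d})$. The ratio vanishes because $\delta k^*<k^*-1$.

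If $\delta=0$, every subsequence has a further subsequence along which $r\to\gamma\in(0,\infty)$. Along it, \eqref{eq:critical} shows that $|\alpha_1|$ converges in law to a variable in $(0,1)$ without atoms. The function $L'$ is odd, analytic on $(-1,1)$ and not identically zero, so it has at most countably many zeros. Thus $|L'(\alpha_1)|$ converges in law to an almost surely positive variable, while $\Delta=\op(1)$.
\end{proof}

\subsection{Heavier tails}

\begin{proof}[Proof of Proposition~\ref{prop:tails}]
Assumption~\ref{ass:data} was used only for~\eqref{eq:four} and~\eqref{eq:taylor}. If $y$ is sub-Gaussian, \eqref{eq:four} is unchanged. In general, Chebyshev's inequality gives~\eqref{eq:four} with probability at least $1-C/t^2$, which is enough for the statements made in probability.

For~\eqref{eq:taylor}, let $\varphi$ be the standard normal density and write $L(\alpha)=\E\, L_y(\alpha)$, where
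\[
L_y(\alpha):=\int G(s)\,p_\alpha(s,y)\,ds,\qquad
p_\alpha(s,y):=\frac1b\,\varphi\Bigl(\frac{s-\alpha y}b\Bigr)=\varphi(s)\sum_{j\ge0}\frac{\alpha^j}{j!}h_j(s)h_j(y).
\]
The last equality is Mehler's formula, valid for $|\alpha|<1$. For $|\alpha|\le1/2$, each derivative $\partial_\alpha^jp_\alpha$ equals $p_\alpha$ times a polynomial in $(s,y)$ with bounded coefficients. As $G$ grows at most linearly, $L_y$ is smooth, and $|L_y^{(j)}(\alpha)|$ is bounded by a polynomial in $|y|$. By dominated convergence, $L$ is smooth on $[-1/2,1/2]$, and Mehler's formula gives $L^{(j)}(0)=c_j^G\,\E\,h_j(y)=c_j^Gc_j^\ell$. Taylor's theorem now yields~\eqref{eq:taylor}.
\end{proof}

\subsection{The logarithmic factor}\label{app:log}

Let $w_0$ be deterministic with $|\zeta|=\Theta(1)$, and let $\delta\in[1,2]$. Since $\E(A-yG'(Z))^2=O(\alpha_0^2)$, the central limit theorem for $yG'(Z)$ shows that $S-\sqrt n\,L'(\alpha_0)$ converges in law to $\cN(0,\sigma^2)$. The shift $\sqrt n\,L'(\alpha_0)$ is bounded, and it vanishes in the limit if $\delta>1$. By~\eqref{eq:exact} and~\eqref{eq:two}, $d\alpha_1^2=(1+\op(1))S^2/\sigma^2$. Hence no bound $\alpha_1^2\le M/d$ with fixed $M$ holds with probability tending to one. For $\delta>1$, the variable $d\alpha_1^2$ converges in law to $\chi^2_1$, just as it would for a uniformly random direction.

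\end{document}
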